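# The high-precision numerical rank of Gaussian kernels on random datasets without near-duplicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bermanis, Wolf and Averbuch proposed to bound the numerical rank of a Gaussian kernel matrix by covering the data with boxes. We introduce soft covers, which also account for the number and the distribution of the data points, and show that the resulting bounds are asymptotically tight for independent samples.

Consider $n$ independent samples from a distribution on $\mathbb R^m$, a scale $\varepsilon$ and a precision $\delta$. The optimal soft cover solves a deterministic fixed-point equation, which yields a predicted rank $\mathrm r_\delta$. Suppose that, for some $\alpha\to0$, every ball of radius $\delta^\alpha\sqrt\varepsilon$ is expected to contain at most $\alpha$ samples and $\ln(n/\delta)\le\delta^{-\alpha}$. Suppose also that $\mathrm r_\delta\to\infty$. Then, for every fixed $0<\gamma<1$, the numerical rank lies between $\mathrm r_{\delta^{1-\gamma}}-\gamma\,\mathrm r_{\delta^{1+\gamma}}$ and $(1+\gamma)\,\mathrm r_{\delta^{1+\gamma}}$ with probability tending to one. No smoothness, density or manifold structure is assumed, and the constants do not depend on $m$. The same equation gives the logarithm of the regularized out-of-sample extension error at typical points.

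For a closed real-analytic $d$-dimensional manifold with a continuous positive sampling density $p$, we deduce that the numerical rank is asymptotic to
$$\int\min\Big\{np,\ \omega_d\Big(\frac{\ln(1/\delta)}{\pi^2\varepsilon}\Big)^{d/2}\Big\}\,d\mathrm{vol}$$
when $n\to\infty$, $\varepsilon\to0$ and $\ln\ln(1/\varepsilon)\ll\ln(1/\delta)\ll1/\varepsilon$. Here $\omega_d$ is the volume of the unit ball.

**Keywords:** Spectral analysis; Kernel method; Numerical rank; Random kernel matrix; Weyl law

## 1. Introduction

Kernel methods represent a dataset by a matrix of affinities and then keep only its numerically significant eigenvectors. Their number, the numerical rank, sets the dimension of a spectral embedding and the number of representatives in an out-of-sample extension. One would like to predict it from the distribution of the data, the sample size, the scale of the kernel and the required precision.

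For Gaussian affinities, Bermanis, Averbuch and Coifman [6] related the numerical rank to the volume of a bounding box. Bermanis, Wolf and Averbuch [7] replaced this box by a cover that follows the underlying manifold. They related the rank of a curve to its length and left open the extension to volumes of higher-dimensional manifolds. These are upper estimates that depend only on the support of the data.

The actual rank also depends on the sampling. In a densely sampled region, it is limited by the resolution of the kernel. In a sparsely sampled region, it is limited by the number of points. At high precision a dataset may contain regions of both kinds, and they interact. The kernel matrix is then not a small relative perturbation of the continuous convolution operator.

In this paper, we determine the numerical rank in this situation. We introduce *soft covers*, which charge part of the precision to the individual data points and the rest to the convolution operator. The best soft cover solves a fixed-point equation, and its solution predicts a rank.

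Our main result, Theorem 3.3, shows that this prediction is correct for independent samples, up to small relative changes in the rank and in the number of digits of precision. It requires that near-duplicate samples be rare, that the number of digits be large compared with $\ln\ln n$, and that the predicted rank be large. Otherwise, the distribution, the scale and the ambient dimension are arbitrary. Singular sets, fractals, noisy manifolds and unbounded supports are all allowed. For closed manifolds at small scales, in a range of precisions that depends on their smoothness, we obtain an explicit volume formula (Theorem 4.1).

The proof rests on one property of the Gaussian kernel. Adding a data point changes the logarithm of the extension error at another point only slightly, unless the two points are near-duplicates. This holds whatever the rest of the dataset is. The logarithm of the error is therefore nearly deterministic, and we show that its mean gives a nearly optimal soft cover.

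Section 2 gives the setup and discusses earlier work. Section 3 states and proves the general results. Section 4 contains examples and the volume formula.

## 2. Problem setup

Let $\mu$ be a Borel probability measure on $\mathbb R^m$ and let $x_1,x_2,\ldots$ be independent samples from it. Write $X_k=(x_1,\ldots,x_k)$ and $X=X_n$. Datasets are lists, so repetitions are allowed. Let $g_\varepsilon(x,y)=e^{-\|x-y\|^2/\varepsilon}$, and let $G_\varepsilon^X=(g_\varepsilon(x_i,x_j))_{i,j\le n}$ have eigenvalues $\sigma_1\ge\cdots\ge\sigma_n$.

**Definition 2.1.** The *numerical rank* of $G_\varepsilon^X$ at precision $\delta$ is $\rho_\delta(G_\varepsilon^X)=\#\{j:\sigma_j\ge\delta\sigma_1\}$.

We assume that $0<\delta\le e^{-3}$ and write $L=\ln(1/\delta)$.

Let $\mathcal H$ be the complex reproducing kernel Hilbert space of $g_\varepsilon$. Let $P_x$ be the orthogonal projection onto the unit vector $g_x=g_\varepsilon(\cdot,x)$. For a dataset $Y$ and a bounded Borel function $a\ge0$, put
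$$T_Y=\sum_{y\in Y}P_y,\qquad T[a]=\int a(x)P_x\,d\mu(x).$$
The operator $T_Y$ has the same nonzero eigenvalues as $G_\varepsilon^Y$. The operator $T[1]$ has the same nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ as the Gaussian convolution operator on $L^2(\mu)$. We use
$$\bar\sigma=1+n\lambda_1$$
as a deterministic substitute for $\sigma_1$.

For a threshold $t>0$ and a positive semidefinite trace-class operator $A$, let $\mathcal D_t(A)=\ln\det(I+A/t)$. This function is concave in $A$, and for $A,B\ge0$,
$$\mathcal D_t(A+B)-\mathcal D_t(A)=\ln\det\big(I+B^{1/2}(t+A)^{-1}B^{1/2}\big).\tag{2.1}$$
Hence the increment (2.1) is nonnegative, nonincreasing in $A$, and at most $\operatorname{tr}((t+A)^{-1}B)$.

The *gain* of a point $x$ over a dataset $Y$ is
$$u_Y(x)=\mathcal D_t(T_Y+P_x)-\mathcal D_t(T_Y)=\ln(1+Q_Y(x)),\qquad Q_Y(x)=\langle(t+T_Y)^{-1}g_x,g_x\rangle .$$
It does not increase when points are added to $Y$. The quantity $tQ_Y(x)$ is the squared error of regularized out-of-sample extension from $Y$ to $x$. More precisely, it is the posterior variance of Gaussian process regression with noise variance $t$.

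We use the Efron–Stein inequality [9, Theorem 3.1] in the following form. If $Z$ is a square-integrable function of independent variables and $Z_i$ does not depend on the $i$-th variable, then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$.

### 2.1. Earlier bounds

The estimate of [6] for a box with sides $q_j$ is $\prod_j(\lfloor\kappa q_j\rfloor+1)$, where
$$\kappa=\frac2\pi\sqrt{L/\varepsilon}.\tag{2.2}$$
In [7] it is summed over the boxes of a cover. This estimate must be read asymptotically: two points at distance $1/(2\kappa)$ have $\sigma_2/\sigma_1=\tanh(\pi^2/(32L))>\delta$, so their rank is two rather than one. We take the idea of covering from [7], but do not use these estimates. Other upper bounds that depend only on the support are given in [4] for domains and in [1] for algebraic varieties.

For random datasets, the results of [2,10,15,20] compare the matrix with the operator when the sample is large enough for the two to agree. Bordenave [8] studies the limiting spectral distribution for uniform samples in a cube, with a fixed number of points per kernel width. Barthelmé and Usevich [3] treat a fixed dataset as the kernel becomes flat. Deterministic equivalents from random matrix theory, such as [12,21], need independence or concentration assumptions on the coordinates of the feature vectors. We make no such assumption on $g_x$.

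Our fixed-point equation has precedents. Malzahn and Opper [17] derived a closely related equation for learning curves by the non-rigorous replica method. For finite matrices, reweighting rows so as to cap their leverage scores is due to Cohen et al. [13]. For polynomials, related variational descriptions appear in Rakhmanov's constrained equilibrium problem [18] and in Berman's work on Vandermonde determinants [5]. Our contribution is the proof that the equation governs random Gaussian kernel matrices, for general distributions and uniformly in the dimension.

Two ideas in the proof also come from elsewhere. Lemma 3.6 adapts the correlation-gap argument for submodular functions [11]. The use of small influences to show that a rank bound is attained is analogous to an argument for erasure codes [16].

## 3. Tight cover-based bounds

Throughout this section, $C$ denotes absolute constants.

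The quantity $\mathcal D_t(T_X)=\sum_j\ln(1+\sigma_j/t)$ measures the total number of digits by which the eigenvalues exceed $t$. Its slope in $\ln(1/t)$ is a smoothed count of the eigenvalues above $t$. We first bound this quantity and then pass to its slope.

**Definition 3.1** *(Soft cover).* A *soft cover* is a bounded Borel function $w:\mathbb R^m\to[0,\infty)$. Its *cover-based bound* is
$$J_t(w)=n\int w\,d\mu+\mathcal D_t\big(nT[e^{-w}]\big).$$
The *tightest cover-based bound* is $\Psi(t)=\inf_wJ_t(w)$.

The region where $w=0$ is charged to the convolution operator. By (2.1), this charge is subadditive, so it can be estimated box by box. A data point with $w(x)>0$ pays $w(x)$ individually, and in return its weight in the operator is reduced by the factor $e^{-w(x)}$.

**Proposition 3.1.** *For all $\mu,n,\varepsilon$ and $t$, we have $\frac13\Psi(t)\le\mathbb E\,\mathcal D_t(T_X)\le\Psi(t)$.*

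The next proposition identifies the optimal soft cover. In it, $n$ may be any positive real number.

**Proposition 3.2.** *There is a unique Borel function $q=q_{n,t}:\mathbb R^m\to(0,1/t]$ such that*
$$q(x)=\Big\langle\Big(t+n\int\frac{P_y}{\max\{1,q(y)\}}\,d\mu(y)\Big)^{-1}g_x,\ g_x\Big\rangle .\tag{3.1}$$
*The soft cover $\ln^+q$ minimizes $J_t$. The function*
$$N(t)=n\int\min\{1,q_{n,t}\}\,d\mu$$
*is nonincreasing, and for $s\ge0$,*
$$sN(t)\le\Psi(e^{-s}t)-\Psi(t)\le sN(e^{-s}t).\tag{3.2}$$

**Definition 3.2.** The *predicted rank* at precision $\delta'>0$ is $\mathrm r_{\delta'}=N(\delta'\bar\sigma)$.

**Definition 3.3.** Let $0<\alpha\le1$. The sampling is *$\alpha$-separated at precision $\delta$* if
$$n\sup_x\mu\big(B(x,\delta^\alpha\sqrt\varepsilon)\big)\le\alpha\qquad\text{and}\qquad\ln(n/\delta)\le\delta^{-\alpha}.\tag{3.3}$$

The first condition makes near-duplicates rare. The second asks for sufficient precision, and it implies $\alpha L\ge1$.

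For example, suppose that $\mu(B(x,r))\le Ar^a$ for all $x$ and $r$, with fixed $A,a>0$. Then (3.3) eventually holds for every fixed $\alpha$, provided that $n\to\infty$ and
$$\ln(1+n\varepsilon^{a/2})+\ln\ln n=o(L).\tag{3.4}$$

We can now state the main result.

**Theorem 3.3.** *Suppose that the sampling is $\alpha$-separated at precision $\delta$, and let $0<\gamma<1$. Then*
$$\mathrm r_{\delta^{1-\gamma}}-\gamma\,\mathrm r_{\delta^{1+\gamma}}\ \le\ \rho_\delta(G_\varepsilon^X)\ \le\ (1+\gamma)\,\mathrm r_{\delta^{1+\gamma}}$$
*with probability at least $1-C\gamma^{-2}\big(\alpha^{1/9}+\mathrm r_{\delta^{1+\gamma}}^{-1/2}\big)$.*

In particular, $\rho_\delta(G_\varepsilon^X)/\mathrm r_\delta\to1$ in probability along any sequence with $\alpha\to0$, $\mathrm r_\delta\to\infty$ and $\lim_{\gamma\to0}\limsup\mathrm r_{\delta^{1+\gamma}}/\mathrm r_{\delta^{1-\gamma}}=1$. The measure, the scale and the dimension may all vary along the sequence.

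Theorem 3.3 follows from the tightness of the cover-based bound.

**Theorem 3.4.** *Suppose that the sampling is $\alpha$-separated at precision $\delta$, and let $t\ge\delta^2\bar\sigma$. Then*
$$\mathbb E\big|\ln\det(I+G_\varepsilon^X/t)-\Psi(t)\big|\le CL\Big(\alpha^{1/9}N(t)+\sqrt{N(t)}\Big).$$

Equation (3.1) also describes the extension error as a function of the location.

**Theorem 3.5.** *Under the assumptions of Theorem 3.4, let $0<\gamma<1$ and $w_\pm=\ln^+q_{(1\pm\gamma)n,(1\pm\gamma)t}$. Then*
$$\mathbb E\int\big[(u_X-w_-)_++(w_+-u_X)_+\big]\,d\mu\le\frac{CL}{\gamma}\big(\alpha^{1/9}+n^{-1/2}\big).$$

Section 3.1 proves the two propositions. Section 3.2 bounds the influence of one data point, and Section 3.3 uses this bound to construct a nearly tight soft cover. The theorems are proved in Section 3.4.

### 3.1. Soft covers

A weighted sample can be converted into a soft cover, with a small loss if the sample is much larger than $n$.

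**Lemma 3.6.** *Let $v$ be a soft cover, let $y_1,\ldots,y_M$ be independent samples from $\mu$, and let $W=\sum_ie^{-v(y_i)}P_{y_i}$. There is a random soft cover $w\ge v$ such that*
$$\mathbb E\int(w-v)\,d\mu\le\frac{\mathbb E\mathcal D_t(W)}M,\qquad\mathbb EJ_t(w)\le n\int v\,d\mu+\Big(1+\frac{2n}M\Big)\mathbb E\mathcal D_t(W).$$

**Proof.** Let $z(x)=e^{-v(x)}\langle(t+W)^{-1}g_x,g_x\rangle$ and $w=v+\ln(1+z)$. Then $\mathbb E\int(w-v)\,d\mu$ is the expected increment of $\mathcal D_t(W)$ caused by one more weighted sample. By (2.1), it is at most each of the previous $M$ expected increments. This proves the first inequality.

By (2.1) again,
$$\mathcal D_t(nT[e^{-w}])\le\mathcal D_t(W+nT[e^{-w}])\le\mathcal D_t(W)+n\int\frac z{1+z}\,d\mu .$$
Since $z/(1+z)\le w-v$, we get $J_t(w)\le n\int v\,d\mu+\mathcal D_t(W)+2n\int(w-v)\,d\mu$. Take expectations. □

**Proof of Proposition 3.1.** Expand $\det(I+G_\varepsilon^X/t)$ as the sum of the principal minors of $G_\varepsilon^X/t$, all of which are nonnegative. Giving each $x_i$ the weight $e^{-w(x_i)}$ multiplies each minor by at least $e^{-\sum_iw(x_i)}$. Thus
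$$\mathcal D_t(T_X)\le\sum_iw(x_i)+\mathcal D_t\Big(\sum_ie^{-w(x_i)}P_{x_i}\Big).$$
Jensen's inequality gives $\mathbb E\mathcal D_t(T_X)\le J_t(w)$. The lower bound is Lemma 3.6 with $v=0$ and $M=n$. □

**Proof of Proposition 3.2.** The right side of (3.1) is order-preserving in $q$ and takes values in $(0,1/t]$. Its iterates, started from $q=0$, increase pointwise. By dominated convergence, the corresponding operators converge in trace norm. Hence the limit solves (3.1).

Let $q,q'$ be two solutions. Put $h=\max\{1,q\}$ and $h'=\max\{1,q'\}$, and suppose that $c=\sup h/h'>1$. Since $\|T[1/h']\|\le1$,
$$t+nT[1/h]\ge t+c^{-1}nT[1/h']\ge c_1^{-1}\big(t+nT[1/h']\big),\qquad c_1=\frac{t+n}{t+n/c}\in(1,c).$$
Therefore $q\le c_1q'$ and $h\le c_1h'$, a contradiction. By symmetry $h=h'$, so $q=q'$.

For a bounded real Borel function $w$, let $\mathcal L(w)=\mathcal D_t(nT[e^{-w}])$. The Fredholm expansion reads
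$$e^{\mathcal L(w)}=\sum_{j\ge0}\frac{(n/t)^j}{j!}\int\det G_\varepsilon^{(y_1,\ldots,y_j)}\,e^{-w(y_1)-\cdots-w(y_j)}\,d\mu^{\otimes j}.$$
By Hölder's inequality, $\mathcal L$ is convex. Put $w^*=\ln^+q$ and $\ell=\min\{1,q\}=e^{-w^*}q$. By (3.1), the derivative of $\mathcal L$ at $w^*$ in a direction $\varphi$ is $-n\int\varphi\ell\,d\mu$. Hence, for every soft cover $w$ and every real $s$,
$$\begin{aligned}J_{e^{-s}t}(w)&=n\int w\,d\mu+\mathcal L(w-s)\\&\ge n\int w\,d\mu+\mathcal L(w^*)-n\int(w-s-w^*)\ell\,d\mu\ \ge\ J_t(w^*)+sN(t).\end{aligned}$$
The last step uses $w\ge w\ell$ and $w^*\ell=w^*$.

Taking $s=0$ shows that $w^*$ is a minimizer. Thus $\Psi(e^{-s}t)\ge\Psi(t)+sN(t)$ for all real $s$. Applying this at $t$ and at $e^{-s}t$ gives (3.2), and with it the monotonicity of $N$. □

### 3.2. The influence of one data point

The next lemma is the only place in Section 3 where the Gaussian form of the kernel is used.

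**Lemma 3.7.** *Let $Y$ be any dataset, let $x\ne y$, and let $\Lambda\ge1$ satisfy $e^\Lambda\ge1+(|Y|+2)/t$. Then*
$$0\le u_Y(x)-u_{(Y,y)}(x)\le\ln\Big(8\max\Big\{1,\frac{\varepsilon\Lambda}{\|x-y\|^2}\Big\}\Big).$$

**Proof.** Rescale so that $\varepsilon=2$. Let $Z=(Y,y,x)$ and $A=G_\varepsilon^Z+tI$. For a complex vector $a$ indexed by $Z$, write $\|a\|_A^2=a^*Aa$. By the Schur complement formula,
$$te^{u_{(Y,y)}(x)}=\min\{\|a\|_A^2:a_x=1\},\qquad te^{u_Y(x)}=\min\{\|a\|_A^2:a_x=1,\ a_y=0\}.$$
Let $a$ attain the first minimum. We will remove its $y$-coordinate by a modulation.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$, and let $R(\xi)=\sum_{z\in Z}a_ze^{i\langle\xi,z\rangle}$. Then $\|a\|_A^2=\mathbb E|R(\xi)|^2+t\|a\|^2$. Put $\mathbf e=(x-y)/\|x-y\|$ and $a^\tau_z=e^{i\tau\langle\mathbf e,z-y\rangle}a_z$. Translating the Gaussian measure gives
$$\|a^\tau\|_A^2=\mathbb E|R(\xi+\tau\mathbf e)|^2+t\|a\|^2=e^{-\tau^2/2}\,\mathbb E\Big[\big(|R(\xi)|^2+t\|a\|^2\big)e^{\tau\langle\xi,\mathbf e\rangle}\Big].$$
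Therefore the function
$$\varphi(\tau)=\frac{\tau^2}2+\ln\frac{\|a^\tau\|_A^2}{\|a\|_A^2}$$
is convex, and $\varphi(0)=0$. Since $tI\le A\le(t+|Z|)I$ and $\|a^\tau\|=\|a\|$, we have $\varphi(\sqrt{2\Lambda})\le2\Lambda$. By convexity, $\varphi(\tau)\le\tau\sqrt{2\Lambda}$ for $0\le\tau\le\sqrt{2\Lambda}$.

Take $\tau=\min\{(2\Lambda)^{-1/2},\|x-y\|^{-1}\}$ and $b=a^\tau-a$. Then
$$b_y=0,\qquad|b_x|=\big|e^{i\tau\|x-y\|}-1\big|\ge0.95\,\tau\|x-y\|,\qquad\|b\|_A\le(1+\sqrt e)\|a\|_A.$$
Use $b/b_x$ in the second minimum. The lemma follows since $(1+\sqrt e)^2/0.95^2<8$. □

### 3.3. A nearly tight soft cover

In this subsection, assume (3.3) and fix $t\ge\delta^2\bar\sigma$. Write $N=N(t)$, $u_k=u_{X_k}$, $Q_k=Q_{X_k}$ and $\bar u_k(x)=\mathbb Eu_k(x)$. Put
$$F(k)=\mathbb E\mathcal D_t(T_{X_k}),\qquad\Delta_k=F(k+1)-F(k)=\int\bar u_k\,d\mu .$$
The sequence $\Delta_k$ is nonincreasing, and $0\le u_k\le\ln(1+\delta^{-2})\le3L$.

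**Lemma 3.8.** *We have $\Psi(t)\le8LN$ and $\mathbb E\sum_j\min\{1,\sigma_j/t\}\le4N$. For every integer $k\ge n/2-1$,*
$$\mathbb E\int\min\{1,u_k\}\,d\mu\le\frac{8N}n,\qquad\Delta_k\le\frac{24LN}n.$$

**Proof.** Let $\operatorname{df}(A)=\operatorname{tr}(A(t+A)^{-1})$. This function is concave and increasing. By interlacing, it increases by at most one under a rank-one addition. Let $w^*=\ln^+q$ and $S=nT[e^{-w^*}]$. By (3.1), $\operatorname{df}(S)=N$.

We have $w^*\le2L\,\mathbf 1_{\{q>1\}}$ and $n\mu\{q>1\}\le N$. Every eigenvalue $z$ of $S/t$ is at most $n\lambda_1/t\le\delta^{-2}$, so $\ln(1+z)\le6Lz/(1+z)$. Hence $\Psi(t)\le2LN+6LN$.

Separate the samples with $q(x_i)>1$ and apply Jensen's inequality to the others. This gives
$$\mathbb E\operatorname{df}(T_X)\le n\mu\{q>1\}+\operatorname{df}(S)\le2N,$$
which implies the second claim.

By the Sherman–Morrison formula and exchangeability,
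$$(k+1)\,\mathbb E\int\frac{Q_k}{1+Q_k}\,d\mu=\mathbb E\operatorname{df}(T_{X_{k+1}}).$$
For $k=\lceil n/2\rceil-1$, the right side is at most $2N$. Since $Q_k$ is nonincreasing in $k$, we get $\mathbb E\int Q_k/(1+Q_k)\,d\mu\le4N/n$ for all $k\ge n/2-1$. Finally, $\min\{1,u_k\}\le2Q_k/(1+Q_k)$ and $u_k\le3L\min\{1,u_k\}$. □

**Lemma 3.9.** *For $1\le k\le2n$,*
$$\int\operatorname{Var}u_k(x)\,d\mu(x)\le14\alpha Ln(\Delta_{k-1}-\Delta_k)+6\alpha L\Delta_{k-1}.$$

**Proof.** Fix $x$. By the Efron–Stein inequality and symmetry,
$$\operatorname{Var}u_k(x)\le k\,\mathbb E(u_{k-1}(x)-u_k(x))^2.$$
Lemma 3.7 applies with $\Lambda=3\ln(n/\delta)\le3\delta^{-\alpha}$. If $\|x-x_k\|\ge\delta^\alpha\sqrt\varepsilon$, it gives
$$0\le u_{k-1}(x)-u_k(x)\le\ln24+3\alpha L\le7\alpha L.$$
The complementary event has probability at most $\alpha/n$ and is independent of $X_{k-1}$. On that event, the squared difference is at most $3Lu_{k-1}(x)$. Hence
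$$\operatorname{Var}u_k(x)\le7\alpha Lk\big(\bar u_{k-1}(x)-\bar u_k(x)\big)+\frac{3\alpha Lk}n\,\bar u_{k-1}(x).$$
Integrate over $x$. □

The first term in Lemma 3.9 telescopes in $k$. Thus the gain is nearly deterministic for most sample sizes. We now turn its mean into a soft cover.

**Proposition 3.10.** *Let $\theta=\alpha^{1/9}+N^{-1/2}$. There are an integer $k\le n$ and a random soft cover $w$ such that*
$$\mathbb EJ_t(w)\le F(n)+C\theta LN,\qquad\mathbb E\int|u_k-w|\,d\mu\le\frac{C\theta LN}n.$$
*The same statement holds with $k\ge n$ in place of $k\le n$.*

**Proof.** If $\theta>1/4$, take $k=n$ and $w=\ln^+q$, and use Lemma 3.8. Assume from now on that $\theta\le1/4$. Put $j=\lceil\theta^2n\rceil$ and $M=\lceil n/\theta\rceil$. Since $\theta^2n\ge\theta^2N\ge1$, we have $j\le2\theta^2n$.

*Step 1: choice of $k$.* Let $\mathcal I$ be the set of integers in $[n-\theta n,n]$. For the second statement, use $[n,n+\theta n]$ instead. In both cases $|\mathcal I|\ge\theta n$.

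By telescoping and Lemmas 3.8 and 3.9, the average of $\int\operatorname{Var}u_k\,d\mu$ over $k\in\mathcal I$ is at most $C\alpha L^2N/(\theta n)$. Likewise, the average of $\Delta_k-\Delta_{k+j}$ is at most $C\theta LN/n$. Since $\alpha\le\theta^9$, some $k\in\mathcal I$ satisfies both
$$\int\operatorname{Var}u_k\,d\mu\le\frac{C\theta^8L^2N}n,\qquad\Delta_k-\Delta_{k+j}\le\frac{C\theta LN}n.\tag{3.5}$$
Split according to whether $u_k\le1$ or $u_k>1$, and apply the Cauchy–Schwarz inequality to the second part. By Lemma 3.8,
$$\mathbb E\int|u_k-\bar u_k|\,d\mu=2\,\mathbb E\int(u_k-\bar u_k)_+\,d\mu\le\frac{16N}n+2\Big(\frac{8N}n\int\operatorname{Var}u_k\,d\mu\Big)^{1/2}\le\frac{C\theta^4LN}n.\tag{3.6}$$
Here we used $\theta^4L\ge\alpha L\ge1$.

*Step 2: a large weighted sample adds little to $X_k$.* Let $W$ be as in Lemma 3.6 with $v=\bar u_k$, using samples that are independent of the $x_i$. Put
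$$H(i)=\mathbb E\mathcal D_t(T_{X_i}+W).$$
By (2.1), $H\ge F$ and the sequence $H$ is concave. Also by (2.1), the increment caused by $W$ is at most the sum of the increments caused by its $M$ terms separately. Therefore
$$H(k)-F(k)\le M\,\mathbb E\int\ln\big(1+e^{-\bar u_k}Q_k\big)\,d\mu .$$
The integrand is at most $u_k$, and also at most $\ln2+(u_k-\bar u_k)_+$. So it is at most $\min\{1,u_k\}+(u_k-\bar u_k)_+$. By Lemma 3.8 and (3.6),
$$H(k)-F(k)\le C\theta^3LN.\tag{3.7}$$

*Step 3: removing $X_k$.* By the concavity of $H$, the inequality $H\ge F$, (3.7) and (3.5),
$$\frac{H(k)-H(0)}k\ge\frac{H(k+j)-H(k)}j\ge\Delta_{k+j}-\frac{C\theta^3LN}j\ge\Delta_k-\frac{C\theta LN}n.$$
Together with (3.7), this gives $H(0)+k\Delta_k\le F(k)+C\theta LN$. We have $|k-n|\le\theta n$, and the increments of $F$ in this range are at most $24LN/n$. Hence
$$H(0)+n\Delta_k\le F(n)+C\theta LN.\tag{3.8}$$
In particular $H(0)\le CLN$, because $F(n)\le\Psi(t)\le8LN$.

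*Step 4: the soft cover.* Let $w$ be given by Lemma 3.6. Since $\mathbb E\mathcal D_t(W)=H(0)$ and $\int\bar u_k\,d\mu=\Delta_k$,
$$\mathbb EJ_t(w)\le n\Delta_k+(1+2\theta)H(0),\qquad\mathbb E\int|w-\bar u_k|\,d\mu\le\frac{\theta H(0)}n.$$
The proposition follows from (3.8) and (3.6). □

### 3.4. Proofs of the theorems

**Proof of Theorem 3.4.** Propositions 3.1 and 3.10 give $0\le\Psi(t)-F(n)\le C\theta LN$. By the Efron–Stein inequality and Lemma 3.8,
$$\operatorname{Var}\mathcal D_t(T_X)\le n\,\mathbb E\int u_{n-1}^2\,d\mu\le3Ln\Delta_{n-1}\le CL^2N.$$
Combining the two estimates proves the theorem. □

The numerical rank uses a threshold relative to $\sigma_1$, so we need a rough estimate of this eigenvalue.

**Lemma 3.11.** *We have $\mathbb E\sigma_1\le2n\lambda_1+C\ln(2n)$. Moreover, for $s>0$,*
$$\mathbb P\big(|\ln(\sigma_1/\bar\sigma)|>s\big)\le C\ln(2n)e^{-s}.$$

**Proof.** Rudelson's lemma [19] states that, for $n$ fixed rank-one orthogonal projections $P_i$ and independent random signs $\epsilon_i$,
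$$\mathbb E\Big\|\sum_i\epsilon_iP_i\Big\|\le C\sqrt{\ln(2n)}\,\Big\|\sum_iP_i\Big\|^{1/2}.$$
By symmetrization, $\mathbb E\sigma_1\le n\lambda_1+C(\ln(2n)\,\mathbb E\sigma_1)^{1/2}$. This gives the first claim, and Markov's inequality gives the upper tail.

For the lower tail we may assume that $8<e^s<\bar\sigma$, because $\sigma_1\ge1$. Let $f$ be a leading unit eigenvector of $T[1]$. Then $\sigma_1\ge\sum_i|f(x_i)|^2$. The terms of this sum are independent and lie in $[0,1]$, and the sum has mean $n\lambda_1\ge\bar\sigma/2$. By Chebyshev's inequality,
$$\mathbb P(\sigma_1<e^{-s}\bar\sigma)\le\mathbb P(\sigma_1<n\lambda_1/2)\le\frac4{n\lambda_1}\le8e^{-s}.\qquad\square$$

**Proof of Theorem 3.3.** We may assume that $\gamma\ge4\alpha$, since otherwise the probability bound is vacuous. Let $s=\gamma L/2$ and $t_i=e^{-is}\delta\bar\sigma$ for $i=\pm1,\pm2$. Then $t_i\ge\delta^2\bar\sigma$. Put $N_+=N(t_2)=\mathrm r_{\delta^{1+\gamma}}$, so that $N(t_i)\le N_+$.

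By Lemma 3.11 and (3.3), we have $t_1\le\delta\sigma_1\le t_{-1}$, except with probability at most
$$Ce^{\alpha L-\gamma L/2}\le Ce^{-\gamma L/4}\le\frac C{\gamma L}\le\frac{C\alpha}\gamma.$$

Let $\Sigma(t)=\sum_j\ln^+(\sigma_j/t)$. Then $0\le\mathcal D_t(T_X)-\Sigma(t)\le\sum_j\min\{1,\sigma_j/t\}$. By Lemma 3.8, Theorem 3.4 and $\alpha^{1/9}L\ge1$,
$$\mathbb E|\Sigma(t_i)-\Psi(t_i)|\le CL\big(\alpha^{1/9}N_++\sqrt{N_+}\big).$$
By Markov's inequality, all four differences are at most $\gamma sN_+/2$, except with probability $C\gamma^{-2}(\alpha^{1/9}+N_+^{-1/2})$.

Outside the two exceptional events, (3.2) gives
$$s\rho_\delta(G_\varepsilon^X)\le\Sigma(t_2)-\Sigma(t_1)\le\Psi(t_2)-\Psi(t_1)+\gamma sN_+\le s(1+\gamma)N_+$$
and
$$s\rho_\delta(G_\varepsilon^X)\ge\Sigma(t_{-1})-\Sigma(t_{-2})\ge\Psi(t_{-1})-\Psi(t_{-2})-\gamma sN_+\ge sN(t_{-2})-\gamma sN_+.$$
Since $N(t_{-2})=\mathrm r_{\delta^{1-\gamma}}$, the theorem follows. □

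**Proof of Theorem 3.5.** Let $\mathcal L(w)=\mathcal D_t(nT[e^{-w}])$. By Proposition 3.2, $w_\pm$ minimizes
$$J^\pm(w)=(1\pm\gamma)n\int w\,d\mu+\mathcal L(w).$$
Because the increment (2.1) is nonincreasing in $A$,
$$\mathcal L(\max\{w,w'\})+\mathcal L(\min\{w,w'\})\le\mathcal L(w)+\mathcal L(w').$$
For every soft cover $w$, it follows that
$$J_t(w)+J^-(w_-)\ge J_t(\min\{w,w_-\})+J^-(\max\{w,w_-\})+\gamma n\int(w-w_-)_+\,d\mu .$$
Hence $\gamma n\int(w-w_-)_+\,d\mu\le J_t(w)-\Psi(t)$. Exchanging the minimum and the maximum gives, in the same way, $\gamma n\int(w_+-w)_+\,d\mu\le J_t(w)-\Psi(t)$.

Both soft covers of Proposition 3.10 satisfy $\mathbb EJ_t(w)-\Psi(t)\le C\theta LN$. For the one with $k\le n$, we have $u_X\le u_k$, so
$$(u_X-w_-)_+\le|u_k-w|+(w-w_-)_+.$$
For the one with $k\ge n$, we have $u_X\ge u_k$, so
$$(w_+-u_X)_+\le|u_k-w|+(w_+-w)_+.$$
Integrate, take expectations, and use $\theta N/n\le\alpha^{1/9}+n^{-1/2}$. □

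## 4. Examples and discussion

### 4.1. Symmetric distributions and duplicates

**Example 1.** *Homogeneous distributions.* Suppose that a group of isometries preserves $\mu$ and acts transitively on its support. The uniform distribution on a sphere of any dimension is an example. By uniqueness, $q$ is constant on the support. Integrating (3.1) gives
$$q=\sum_j\frac{\lambda_j}{t+n\lambda_j/\max\{1,q\}}.$$
Let $D=\sum_jn\lambda_j/(t+n\lambda_j)$. If $q\le1$, then $N(t)=D\le n$. If $q>1$, then $N(t)=n=\sum_jn\lambda_j/(tq+n\lambda_j)\le D$. Therefore, at every scale,
$$\mathrm r_\delta=\min\Big\{n,\ \sum_j\frac{n\lambda_j}{\delta\bar\sigma+n\lambda_j}\Big\}.$$

**Example 2.** *The condition on near-duplicates cannot be dropped.* Let $\mu$ be uniform on the $n$ vertices of a regular simplex, so large that distinct vertices have affinity at most $1/n$. Take $\delta=1/n$ and let $n\to\infty$. For each fixed $\alpha$, the second condition in (3.3) eventually holds, while the left side of the first equals one.

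Here $\bar\sigma\le3$ and $n\lambda_j\ge1-1/n$ for $j\le n$. By Example 1, $\mathrm r_{\delta^{1\pm\gamma}}=(1-o(1))n$. However, with probability tending to one, the sample has only $(1-1/e+o(1))n$ distinct points. Thus the conclusion of Theorem 3.3 fails for $\gamma<1/e$.

### 4.2. A volume formula for sampled manifolds

Let $\mathcal M\subset\mathbb R^m$ be a fixed compact embedded manifold without boundary, of dimension $d\ge1$. Let $d\mu=p\,d\mathrm{vol}$, where $p$ is fixed, continuous and positive. Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$. With $\kappa$ from (2.2), put
$$\nu=\omega_d(\kappa/2)^d.$$
In this subsection, constants may depend on $\mathcal M$, on $p$ and on fixed auxiliary choices.

**Theorem 4.1.** *Consider a sequence of parameters with $n\to\infty$, $\varepsilon\to0$ and $L/\ln\ln(1/\varepsilon)\to\infty$. Assume one of the following:*

*(a) $\mathcal M$ is real-analytic and $\varepsilon L\to0$;*

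*(b) $\mathcal M$ is of class $C^s$ for an integer $s\ge2$, and $\delta\ge\varepsilon^\beta$ for a fixed $0<\beta<s-1$.*

*Then*
$$\frac{\rho_\delta(G_\varepsilon^X)}{\int_{\mathcal M}\min\{np,\nu\}\,d\mathrm{vol}}\longrightarrow1\quad\text{in probability.}$$

Thus the rank is asymptotic to $\nu\operatorname{vol}(\mathcal M)$ as soon as $n\min p\ge\nu$, with no logarithmic oversampling. For a curve, this value is $\kappa$ times the length.

The lower bound will follow from Theorem 3.3. The upper bound uses the following box-cover estimate.

**Lemma 4.2.** *Under the assumptions of Theorem 4.1, let $K\subseteq\mathcal M$ be a fixed compact set. For all sufficiently late terms of the sequence, there is a closed subspace $\mathcal H_0\subset\mathcal H$ of codimension at most $(\operatorname{vol}K+o(1))\nu$ such that $|f(x)|^2\le\delta\|f\|^2$ for all $f\in\mathcal H_0$ and $x\in K$.*

**Proof.** Fix $\eta>0$ and put $a=1+2\eta$. Locally, $\mathcal M$ is parametrized as a graph over a tangent space by a map $\psi$ with $\|D\psi\|\le1+\eta$ and Jacobian at least one. By outer regularity of volume and compactness, $K$ is covered by finitely many sets $\psi_i(Q_i)$, where the $Q_i$ are closed cubes in $\mathbb R^d$. They can be chosen so that each $Q_i$ lies in the interior of a closed cube $Q_i'$ in the domain of $\psi_i$, and
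$$\sum_i|Q_i'|\le\operatorname{vol}K+\eta.$$
We treat one box and omit its index.

Let $k$ be the least even integer with $k\ge(1+\eta)L$, and let $\varrho=\sqrt{\varepsilon k}/2$. Then $\varrho\to0$. In case (a), $\psi$ is eventually holomorphic near the following discs and satisfies
$$\|\psi(z+\zeta\mathbf e)-\psi(z)\|\le\varrho\tag{4.1}$$
for $z\in Q'$, real unit vectors $\mathbf e$ and complex $|\zeta|\le\varrho/a$.

In case (b), extend $\psi$ from a neighborhood of $Q'$ to a compactly supported $C^s$ map. Convolve it, at scale $h=\varepsilon^{1/2-c}$, with a real Schwartz function whose Fourier transform is compactly supported and equals one near the origin. Here $0<c<(s-1-\beta)/(2s)$. The resulting map is entire and differs from $\psi$ by $O(h^s)$ on $\mathbb R^d$. Its derivative converges uniformly to $D\psi$ and changes by $O(\varrho/h)=o(1)$ over complex distances $\varrho$. So it eventually satisfies (4.1).

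Unit vectors of $\mathcal H$ are $\sqrt{2/\varepsilon}$-Lipschitz. Replacing $\psi$ by the smoothed map therefore changes $f\circ\psi$ by $O(h^s/\sqrt\varepsilon)=o(\sqrt\delta)$ when $\|f\|\le1$. We may thus assume (4.1) in both cases, provided that we prove a bound of size $o(\sqrt\delta)$.

Let $\|f\|\le1$. The function $f$ is entire, and $|f(z)|\le e^{2\|\operatorname{Im}z\|^2/\varepsilon}$. By (4.1) and Cauchy's estimate,
$$|\partial_{\mathbf e}^j(f\circ\psi)|\le j!\,(a/\varrho)^je^{k/2}\quad\text{on }Q'.$$
There is a smooth cutoff $\chi$, supported in the interior of $Q'$ and equal to one on $Q$, with $|\partial_{\mathbf e}^j\chi|\le(Ck)^j$ for $0\le j\le k$ [14, Theorem 1.4.2]. Extend $\Phi=\chi\cdot(f\circ\psi)$ periodically from $Q'$. By the formulas of Leibniz and Stirling,
$$\|\partial_{\mathbf e}^k\Phi\|_\infty\le k!\,(a/\varrho)^ke^{k/2+Ck\varrho}=(2\pi R)^ke^{-k/2+o(k)},\qquad R=\frac a\pi\sqrt{k/\varepsilon}.\tag{4.2}$$

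Require the coefficients of $e^{2\pi i\langle\xi,z\rangle}$ in the Fourier series of $\Phi$ to vanish for $\|\xi\|\le(1+\eta)R$. This imposes at most $(1+O(\eta)+o(1))\nu|Q'|$ bounded linear conditions on $f$, where the constant in $O(\eta)$ depends only on $d$.

The average of $\partial_{\mathbf e}^k$ over the unit sphere has symbol $c_k(2\pi i\|\xi\|)^k$, where $c_k\ge k^{-C}$. Let $\vartheta$ be a smooth function that vanishes on the unit ball and equals one outside the ball of radius $1+\eta$. Then $\Phi$ is recovered from the average of $\partial_{\mathbf e}^k\Phi$ by the multiplier
$$\vartheta(\xi/R)\,c_k^{-1}(2\pi i\|\xi\|)^{-k}.$$
The derivatives of $\vartheta(\xi)\|\xi\|^{-k}$ up to order $d+1$ have $L^1$ norm $O(k^{d+1})$. Hence the convolution kernel of this multiplier has $L^1$ norm at most $e^{o(k)}(2\pi R)^{-k}$. By (4.2),
$$\|\Phi\|_\infty\le e^{-k/2+o(k)}=o(\sqrt\delta).$$
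Impose these conditions for all the boxes, and let $\eta$ tend to zero sufficiently slowly. □

**Proof of Theorem 4.1.** Write $I_n=\int\min\{np,\nu\}\,d\mathrm{vol}$. By passing to subsequences, we may assume that $n/\nu\to\tau\in[0,\infty]$. Let $\mathcal S(A)=\operatorname{tr}\min\{1,A\}$. This function is concave and increasing on positive semidefinite operators. Estimates of random quantities below hold with probability tending to one.

*Upper bound.* If $\tau=0$, then eventually $I_n=n\ge\rho_\delta(G_\varepsilon^X)$. Otherwise $I_n\asymp\nu$, and we apply Lemma 4.2 to $K=\{\tau p\ge1\}$.

Let $\Pi$ be the projection onto the functions in $\mathcal H_0$ that vanish at the samples outside $K$. Then
$$\operatorname{tr}(\Pi T_X\Pi)=\sum_i\|\Pi g_{x_i}\|^2\le n\delta.$$
The manifold is a union of $O(\varepsilon^{-d/2})$ sets of diameter at most $\sqrt\varepsilon$. Considering the one with the most samples gives $\sigma_1\ge cn\varepsilon^{d/2}$. Since $\mathcal S(A)\le\operatorname{rank}(I-\Pi)+\operatorname{tr}(\Pi A\Pi)$, we obtain
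$$\rho_\delta(G_\varepsilon^X)\le\mathcal S\Big(\frac{T_X}{\delta\sigma_1}\Big)\le\#\{i:x_i\notin K\}+(\operatorname{vol}K+o(1))\nu+C\varepsilon^{-d/2}=(1+o(1))I_n.\tag{4.3}$$
The last step uses the law of large numbers and $\varepsilon^{-d/2}=o(\nu)$.

*Lower bound for $\tau<\infty$.* Here $I_n\asymp n$ and $n\varepsilon^{d/2}=O(L^{d/2})$, so (3.4) holds with $a=d$. The Schur test gives $\lambda_1=O(\varepsilon^{d/2})$, so $\bar\sigma=e^{o(L)}$.

Fix $0<\gamma<1$ and let $t=\delta^{1-\gamma}\bar\sigma$. By (3.1), for every nonzero $f\in\mathcal H$,
$$q(x)\ge\langle(t+nT[1])^{-1}g_x,g_x\rangle\ge\frac{|f(x)|^2}{t\|f\|^2+n\int|f|^2\,d\mu}.\tag{4.4}$$
Fix $x\in\mathcal M$ and move it to the origin. Split $y=(y',y'')$ into its tangent and normal parts at $x$. Put
$$\phi(z)=\int_{\|\xi\|\le1}e^{2\pi i\langle\xi,z\rangle}\,d\xi\quad(z\in\mathbb R^d),\qquad b=\frac{(1-\gamma)\kappa}2,\qquad f(y)=\phi(by')\,e^{-\|y''\|^2/\varepsilon}.$$
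We have $\phi(0)=\|\phi\|_{L^2}^2=\omega_d$ and $|\phi(z)|^2\le C\|z\|^{-d-1}$. The Fourier formula for the norm of $\mathcal H$ gives
$$\|f\|^2=b^{-2d}(\pi\varepsilon)^{-d/2}\int_{\|\xi\|\le b}e^{\pi^2\varepsilon\|\xi\|^2}\,d\xi\le C\delta^{-(1-\gamma)^2}.$$
Hence $t\|f\|^2\to0$.

Outside any fixed neighborhood of $x$, we have $|f|^2=O(b^{-d-1})$. In a small neighborhood, $\mathcal M$ is a graph over its tangent space, with Jacobian close to one. Therefore
$$\int|f|^2\,d\mu\le(p(x)+o(1))\,\omega_db^{-d}.$$
Substituting into (4.4) gives $\limsup1/q(x)\le\tau p(x)(1-\gamma)^{-d}$. By Fatou's lemma,
$$\mathrm r_{\delta^{1-\gamma}}\ge\big((1-\gamma)^d-o(1)\big)I_n.$$
In particular, the predicted ranks tend to infinity. Theorem 3.3 now yields
$$\rho_\delta(G_\varepsilon^X)\ge\big((1-\gamma)^d-o(1)\big)I_n-\gamma n.$$
Since $\gamma$ is arbitrary, the lower bound follows.

*Lower bound for $\tau=\infty$.* Here $I_n=\nu\operatorname{vol}\mathcal M$ eventually. Let $n_0=\lceil\nu/\min p\rceil$, and take $\ell=\lfloor n/n_0\rfloor$ disjoint blocks $Y_1,\ldots,Y_\ell$ of $n_0$ samples each.

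Apply the previous case to one block, at precision $\delta^{1-\gamma}$. The leading eigenvalue of a block is at least one. So, with probability tending to one, the block has at least $((1-\gamma)^{d/2}-o(1))I_n$ eigenvalues that are at least $\delta^{1-\gamma}$. By Markov's inequality, this holds for all but a fraction $o(1)$ of the blocks. With $t_1=\ell\delta^{1-\gamma}$, concavity gives
$$\mathcal S(T_X/t_1)\ge\frac1\ell\sum_{i=1}^{\ell}\mathcal S\big(T_{Y_i}/\delta^{1-\gamma}\big)\ge\big((1-\gamma)^{d/2}-o(1)\big)I_n.$$
By Lemma 3.11, $\mathbb E\sigma_1\le C\ell L^{d/2}+C\ln(2n)\le\ell e^{o(L)}$. Hence $\delta\sigma_1/t_1\to0$ in probability. Separating the eigenvalues at $\delta\sigma_1$ and using (4.3), we get
$$\mathcal S(T_X/t_1)\le\rho_\delta(G_\varepsilon^X)+\frac{\delta\sigma_1}{t_1}\,\mathcal S\Big(\frac{T_X}{\delta\sigma_1}\Big)=\rho_\delta(G_\varepsilon^X)+o(I_n).$$
Letting $\gamma\to0$ completes the proof. □

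### 4.3. Discussion

Example 1 might suggest that the rank is always the smaller of the sample size and the rank of the continuous operator. Theorem 4.1 shows that, on a manifold, this minimum has to be taken locally. If $\nu/n$ tends to a value strictly between $\min p$ and $\max p$, then $\min\{n,\nu\operatorname{vol}\mathcal M\}$ overestimates the rank by a constant factor. Surplus points in dense regions do not compensate for missing points in sparse ones. Equation (3.1) expresses this balance without reference to a tangent space or a density. Theorem 3.3 therefore also applies to singular measures and to precisions beyond the range of Theorem 4.1, as long as (3.3) holds.

The results have three limitations.

1. They locate eigenvalues on a logarithmic scale and up to a small relative error in the index. In particular, they do not determine the smallest eigenvalue.
2. The exponent $1/9$ has not been optimized. The error bounds are asymptotic and do not give useful numerical guarantees at machine precision.
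3. Condition (3.3) excludes atoms of mass comparable to $1/n$ or larger, as well as extremely dense samples. For general measures in those cases, we have only the factor-three estimate of Proposition 3.1.

## 5. Conclusion

We introduced soft covers, which combine the geometry of a distribution with the size of a sample drawn from it. For independent samples without near-duplicates, at high precision and large rank, the tightest soft cover determines the Gaussian numerical rank up to small relative changes in the rank and in the number of digits. The estimates do not depend on the ambient dimension or on any regularity of the support. On closed manifolds, in the ranges of Theorem 4.1, each unit of volume contributes the smaller of the sample density $np$ and the resolution density $\omega_d(\kappa/2)^d$.

## References

[1] J.M. Altschuler, P.A. Parrilo, Kernel approximation on algebraic varieties, SIAM J. Appl. Algebra Geom. 7 (2023) 1–28.

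[2] F. Bach, On the equivalence between kernel quadrature rules and random feature expansions, J. Mach. Learn. Res. 18 (21) (2017) 1–38.

[3] S. Barthelmé, K. Usevich, Spectral properties of kernel matrices in the flat limit, SIAM J. Matrix Anal. Appl. 42 (2021) 17–57.

[4] M. Belkin, Approximation beats concentration? An approximation view on inference with smooth radial kernels, in: Conference on Learning Theory, 2018.

[5] R.J. Berman, Large deviations for Gibbs measures with singular Hamiltonians and emergence of Kähler–Einstein metrics, Comm. Math. Phys. 354 (2017) 1133–1172.

[6] A. Bermanis, A. Averbuch, R.R. Coifman, Multiscale data sampling and function extension, Appl. Comput. Harmon. Anal. 34 (2013) 15–29.

[7] A. Bermanis, G. Wolf, A. Averbuch, Cover-based bounds on the numerical rank of Gaussian kernels, Appl. Comput. Harmon. Anal. 36 (2014) 302–315.

[8] C. Bordenave, Eigenvalues of Euclidean random matrices, Random Structures Algorithms 33 (2008) 515–532.

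[9] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford Univ. Press, 2013.

[10] M.L. Braun, Accurate error bounds for the eigenvalues of the kernel matrix, J. Mach. Learn. Res. 7 (2006) 2303–2328.

[11] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák, Maximizing a submodular set function subject to a matroid constraint, in: Integer Programming and Combinatorial Optimization, 2007.

[12] C. Cheng, A. Montanari, Dimension free ridge regression, Ann. Statist. 52 (2024) 2879–2912.

[13] M.B. Cohen, Y.T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford, Uniform sampling for matrix approximation, in: Innovations in Theoretical Computer Science, 2015.

[14] L. Hörmander, The Analysis of Linear Partial Differential Operators I, 2nd edition, Springer, 1990.

[15] V. Koltchinskii, E. Giné, Random matrix approximation of spectra of integral operators, Bernoulli 6 (2000) 113–167.

[16] S. Kudekar, S. Kumar, M. Mondelli, H.D. Pfister, E. Şaşoğlu, R. Urbanke, Reed–Muller codes achieve capacity on erasure channels, IEEE Trans. Inform. Theory 63 (2017) 4298–4316.

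[17] D. Malzahn, M. Opper, A variational approach to learning curves, in: Advances in Neural Information Processing Systems 14, MIT Press, 2002.

[18] E.A. Rakhmanov, Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable, Sb. Math. 187 (1996) 1213–1228.

[19] M. Rudelson, Random vectors in the isotropic position, J. Funct. Anal. 164 (1999) 60–72.

[20] B. Stankewitz, M. Wahl, Higher-order spectral perturbation expansions II: Kernel matrices and manifold learning, arXiv:2606.16373, 2026.

[21] S. Wagner, R. Couillet, M. Debbah, D.T.M. Slock, Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback, IEEE Trans. Inform. Theory 58 (2012) 4509–4537.
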